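# Word of Mouth in the White Space: Capacity Scaling of Social Recommendation Aided Spectrum Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social recommendation aided distributed spectrum access (DSA), secondary users tell their friends which channel they have just sensed and whether it was idle. Using these reports optimally is a decentralized control problem with partial observations, and the myopic one-step Nash approach proposed in its place has been evaluated only by simulation. We determine the optimal throughput up to constant factors for statistically identical Markov channels, evenly spread interference that does not overload the band, and sparse random social graphs with independent links. Let a channel be idle with probability $\gamma$ and stay idle with a fixed probability $\rho$, and let $b$ be the spectral radius of the matrix of link probabilities. If $b\rho<1$, no policy based on sensing results and on messages traveling one social hop per slot beats blind sensing by more than a constant factor. If $b\rho>1$, the optimal normalized throughput has order $\min\{1,\gamma K^{1-\theta}\}$. Here $\theta=\ln(1/\rho)/\ln b$, and $K$ is the number of users that a channel can serve per user that monitors it. Following the youngest recommendation attains this order. When unrecommended channels are sensed on a fixed schedule, so does every one-step Nash policy that breaks ties by age, and in a bounded area no tie-breaking rule is needed. Finally, making the social graph complete can reduce the equilibrium throughput by a polynomial factor.

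## I. Introduction

A secondary user senses one channel at a time, so it spends most of its time searching when idle channels are scarce. Chen, Gong, Yang and Zhang [1] proposed that users share this work by recommending channels over a social graph. One user's discovery can then serve its friends, their friends, and so on, until the primary user returns.

The value of this process is hard to assess, for three reasons: (1) a recommendation moves one hop per slot and ages on the way; (2) a user passes on only the channel that it uses, so recommendations displace one another; (3) all users on a channel lose it at the same moment, and may collide before then.

Because the resulting stochastic game is too large to solve, [1] computes a Nash equilibrium of the one-slot game in every slot. Its authors suggest that little is lost, since congestion drives users to different channels and thereby keeps recommendations diverse. Their simulations support this suggestion and show throughput increasing with the density of social links. Two questions remain. How much throughput can the best policy extract from a social graph? Does one-step Nash play obtain it?

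We answer both questions up to constant factors for sparse random social graphs. The channels are statistically identical, the users share a contention probability, and the constants may depend on the channel persistence $\rho$. They do not depend on the numbers of users and channels, the idle probability, or the contention probability.

### A. Summary of Main Contributions

- *A Converse for Every Social Graph:* We bound the throughput of all policies based on sensing results and on messages traveling one hop per slot. Memory, computation and message length are unlimited (Theorem 1).

- *Capacity Law and Phase Transition:* For sparse random social graphs and evenly spread interference that does not overload the band, a simple rule attains this bound up to a constant, away from the critical point $b\rho=1$. Below that point the gain over blind sensing is bounded. Above it the gain is a power of $K$ until the throughput saturates (Theorem 2).

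- *Order Optimality of One-Step Nash Play:* In the same setting, with a fixed schedule for unrecommended channels, every one-step Nash policy that breaks ties by age is within a constant factor of the optimum. In a bounded area this holds for every equilibrium selection (Theorem 3).

- *The Cost of Too Many Friends:* In one collision domain with scarce spectrum, equilibrium play on the complete social graph can be polynomially worse than on a sparse one (Theorem 4).

### B. Related Work

Channel recommendation was introduced by Li [2]. Chen, Huang and Li [3] optimized it for a complete social graph, and [1] introduced general social graphs and the game studied here. The closest analysis that we know is by Li *et al.* [4], who describe the spread of channel preferences by particle systems and mean-field epidemic equations. That work treats given copying rules, whereas we compare with all policies.

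For one user with identical, positively correlated channels, myopic sensing is optimal [5]. For one user with different channels there are constant-factor approximations [6]. General decentralized control with partial observations is NEXP-hard [7]. Recent multi-user learning results such as [8], [9] compete with a fixed allocation, and so do not measure the gain from following changes in channel state.

A threshold of the form "branching times survival equals one" is classical for percolation on trees [10], and a related one governs learning from relayed messages [11]. Distance-discounted sums like the one in our converse appear in the connections model [12]. Our main difficulty is that recommendations compete for the same relays, and an arbitrary equilibrium selection decides the competition. Our random graphs are of the type studied in [13], and we use standard path counting for them. Giving priority to the newest item is familiar from age-of-information scheduling [14]. Theorem 4 is in the spirit of the informational Braess paradox [15].

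## II. System Model

### A. Physical Graph Model

There are $N$ users and $M$ channels. The channels are independent stationary two-state Markov chains indexed by $t\in\mathbb Z$. A busy channel becomes idle with probability $\lambda>0$, and an idle channel becomes busy with probability $\mu>0$. We assume $\lambda+\mu\le1$ and put
$$\rho=1-\mu,\qquad \gamma=\frac{\lambda}{\lambda+\mu}.$$
Then $\mu\gamma\le\lambda\le\gamma$, and from either state a channel is busy in the next slot with probability at least $\mu$.

In slot $t\ge1$, user $n$ selects and senses a channel $a_n(t)$. If the channel is idle, the user contends with probability $p\in(0,1/2]$. Let $\mathcal N_n^p$ be its neighbors in the interference graph, and let $z_n(m,t)$ be the number of them that select $m$ in slot $t$. With unit data rates, the expected throughput per user is $pX_t$, where
$$X_t=\frac1N\sum_n E\left[\mathbf 1\{a_n(t)\text{ is idle in slot }t\}\,(1-p)^{z_n(a_n(t),t)}\right].$$
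We call $X_t\in[0,1]$ the *normalized throughput*. Blind sensing gives $X_t\le\gamma$.

Fix a partition of the interference graph into $L$ cliques, and define
$$M_0=\min\{M,N\},\qquad K=M_0\min\Big\{1,\frac{L}{pN}\Big\}.$$
An idle channel can usefully serve about $\min\{N,L/p\}$ users, while $N/M_0$ users are available to monitor it. The parameter $K$ is the ratio of these numbers.

### B. Social Graph Model

Let $\mathcal B(n,k)$ be the set of users within $k$ hops of $n$ in the social graph, including $n$. Define $\mathcal B(H,k)$ similarly for a set $H$ of users, and put
$$V(k)=\frac1N\sum_n|\mathcal B(n,k)|.$$
Theorems 2 and 3 use the following assumption, with fixed constants $D\ge1$ and $\varepsilon\in(0,1)$.

**Assumption 1.**

(i) Every user has at most $DN/L$ interfering users, and $K\ge1$.

(ii) Social links are present independently, with probabilities $Q_{uv}=Q_{vu}\le D/N$ and $Q_{uu}=0$. The spectral radius $b$ of $Q$ satisfies $|b\rho-1|\ge\varepsilon$.

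The degree condition in (i) covers one collision domain, no interference, and disk graphs with roughly even user density. It also covers any placement in a bounded area, since $L$ is then bounded. The condition $K\ge1$ says that the band is not overloaded.

Part (ii) covers Erdős–Rényi graphs, where $b$ is the mean degree. It also allows communities and link probabilities that depend on location.

Throughout, $c$ and $C$ denote positive constants that depend only on $\mu$, $D$ and $\varepsilon$.

### C. Social Recommendation Aided DSA

In a *distributed policy*, $a_n(t)$ is any function of the sensing results of the pairs $(u,s)$ with $s<t$ and $u\in\mathcal B(n,t-s)$. It may also depend on both graphs and on shared randomness independent of the channels. This allows arbitrary messages between friends after every slot. Contention outcomes are not used for signaling.

We also need a class that contains equilibrium play, which requires coordination within a slot. It is built as follows.

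(1) *Scouting schedule:* Divide the users into $M_0$ groups whose sizes differ by at most one. Choose them so that at most a fraction $1/M_0$ of the interference edges lie within groups; a uniformly random division achieves this on average. Each group owns $\lfloor M/M_0\rfloor$ channels and cycles through them, one per slot. The current one is the *scouting channel* of its members.

(2) *Referrals:* Channel $m$ is a *referral* of user $n$ for slot $t$ if some user in $\mathcal B(n,1)$ sensed $m$ in slot $t-1$ and found it idle.

(3) *Channel selection:* In a *referral policy*, every user selects one of its referrals or its scouting channel. The joint selection for slot $t$ may depend arbitrarily on the channel states before $t$ and on independent randomness.

(4) *Ages:* A selection that is not a referral has age $0$. The age of a referral $m$ of user $n$ is one plus the least age among the selections of $m$ in $\mathcal B(n,1)$ in the previous slot. A selected referral keeps this age.

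Following a chain of referrals backward gives the next fact.

**Lemma 1.** *Under a referral policy, suppose that user $n$ has a referral $m$ of age $j$ for slot $t$, and let $H$ be the group that owns $m$. Then $n\in\mathcal B(H,j)$, channel $m$ was the scouting channel of $H$ in slot $t-j$, and $m$ was idle in slots $t-j,\dots,t-1$.*

## III. Social Recommendation Aided DSA: The Cooperative Case

### A. Problem Formulation

The *capacity* is
$$X^*=\sup\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^TX_t,$$
where the supremum is over distributed policies. Our bounds hold slot by slot, so they also apply to finite horizons.

### B. Structural Property

**Theorem 1.** *For any social graph and any interference graph, every distributed policy and every referral policy satisfies, for all $t$,*
$$X_t\le\bar X:=\min\Big\{1,\ \gamma\sum_{k\ge0}\rho^k\min\{V(k),K\}\Big\}.\tag{1}$$

*Proof.* Consider a distributed policy and condition on its randomness. A *run* is a maximal interval of idle slots of one channel. Let $\mathcal C$ be either the set of all user-slot pairs or the cone
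$$\{(u,s):1\le s\le t,\ u\in\mathcal B(n,t-s)\}.$$
In both cases, the selections in $\mathcal C$ in slot $s$ are determined by the earlier sensing results in $\mathcal C$. Conditioning on those results only fixes the channel states that were sensed.

We claim that, under this conditioning, any given channel has probability at most $\gamma$ of being in a run in slot $s$ that $\mathcal C$ has not sensed before. If $\mathcal C$ has never sensed the channel, this follows from stationarity. Otherwise, let $s'$ be the last slot in which it did. The event requires a busy slot in $[s',s)$. Apply the Markov property at the first such slot. A busy channel is idle $j$ slots later with probability $\gamma(1-(1-\lambda-\mu)^j)\le\gamma$, which proves the claim. The run then lasts $k$ more slots with probability $\rho^k$.

Fix $R\ge0$. Call a run containing slot $t$ *recent* if no user sensed it in or before slot $t-R$. If user $n$ senses a recent run in slot $t$, then its cone first sensed that run in a slot $t-k$ with $k<R$. This has probability at most
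$$\sum_{k<R}\gamma\rho^k|\mathcal B(n,k)|.$$

At most $M_0$ distinct channels are sensed in any slot. Hence the expected number of runs that contain $t$ and are not recent is at most $\sum_{k\ge R}M_0\gamma\rho^k$. A channel carries at most one successful transmission per clique, and at most $pN$ in expectation. It therefore contributes at most $K/M_0$ to the normalized throughput. Thus
$$X_t\le\gamma\sum_{k<R}\rho^kV(k)+\gamma K\sum_{k\ge R}\rho^k.\tag{2}$$

For a referral policy, suppose that $n$ makes a selection of age $k$ and finds it idle. By Lemma 1, some group meeting $\mathcal B(n,k)$ had a scouting channel in slot $t-k$ that is idle throughout $[t-k,t]$. This has probability $\gamma\rho^k$ for each of the $M_0$ groups. Counting by users for $k<R$ and by channels for $k\ge R$ gives (2) again.

Take $R$ to be the first index with $V(R)\ge K$, or let $R\to\infty$ if there is none. ∎

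In particular, social graphs of polynomial growth, such as lattices, give only a bounded gain over blind sensing for fixed $\rho$.

### C. Achieving the Capacity

The following rule is both a distributed policy and a referral policy. It adds only an age counter to the messages of [1].

> **Algorithm 1: Youngest-first access.** In each slot, every user does the following.
> 1. Select a referral of least age. If there is no referral, select the scouting channel.
> 2. Sense the channel, and contend if it is idle.
> 3. Report the channel, its state and its age to all friends.

Define
$$\theta=\begin{cases}\dfrac{\ln(1/\rho)}{\ln b},&b\rho>1,\\[2mm]1,&b\rho<1,\end{cases}\qquad\quad\Lambda=\min\{1/\gamma,\ K^{1-\theta}\}.$$

**Theorem 2.** *Under Assumption 1 and for $N\ge C$, the following holds with probability at least $1-\varepsilon$ over the social graph. We have $\bar X\le C\gamma\Lambda$, and Algorithm 1 achieves $X_t\ge c\gamma\Lambda$ for all $t\ge C\ln(2K)$. Consequently,*
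$$c\min\{1,\gamma K^{1-\theta}\}\le X^*\le C\min\{1,\gamma K^{1-\theta}\}.$$

The proof is in the appendix. To see where the exponent comes from, note that a discovery can reach about $b^k$ users in $k$ slots. It fills its channel after $\log_bK$ slots, and it survives that long with probability $K^{-\theta}$.

For the value $\mu=0.2$ used in [1], the transition occurs at $b=1.25$. Four friends per user on average already give the exponent $1-\theta\approx0.84$.

## IV. Social Recommendation Aided DSA: The Selfish Case

### A. DSA Using One-Step Nash Equilibria

In the stage game of [1], user $n$ values channel $m$ at
$$\omega_m^n\,p\,(1-p)^{z_n(m,t)}.$$
Here $\omega_m^n$ equals $\rho$, $\lambda$ or $\gamma$ according as $m$ was reported idle, reported busy, or not reported in the previous slot. A user's own observation counts as a report.

A *one-step Nash policy* is a referral policy that plays a pure equilibrium of this game in every slot, with each user restricted to its referrals and its scouting channel. It *breaks ties by age* if no user who takes a referral has a younger referral with the same payoff.

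Such policies exist. As in [1, Theorem 1], the logarithms of the payoffs have the potential
$$\sum_n\ln\omega_{a_n}^n+e(\boldsymbol a)\ln(1-p),$$
where $e(\boldsymbol a)$ counts the interference edges whose ends select the same channel. A maximizer of least total age breaks ties by age.

In a wide band, the restriction to scouting channels almost never changes the game. Suppose that $J=\lfloor M/N\rfloor\ge2$. By Lemma 1, except with probability $N\gamma\rho^{J-2}$, none of the current scouting channels was sensed in the previous slot. Each then gives its owner the payoff $p\gamma$, which no excluded channel exceeds. The selected profile is then an equilibrium of the unrestricted game as well.

### B. Efficiency of One-Step Nash Equilibria

**Theorem 3.** *Under Assumption 1 and for $N\ge C$, the following holds with probability at least $1-\varepsilon$ over the social graph. Every one-step Nash policy that breaks ties by age satisfies*
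$$X_t\ge cX^*\qquad\text{for all }t\ge C\ln(2K).$$
*If $L\le D\Lambda^{\theta/4}$, and in particular if $L\le D$, the same holds for every one-step Nash policy.*

The proof is in the appendix. It follows a new discovery along a path and considers the two ways in which a relay can abandon it.

The relay may prefer another young channel. Young channels are confined to small balls around independent discoveries, so this is unlikely.

The relay may instead prefer an old channel. We have no control over where the equilibrium selection has moved old channels. However, few of them survive, and an old channel attracts the relay only if it is no more crowded than the new one. Each survivor therefore diverts few relays, wherever they are. This makes precise the role that [1] suggested for congestion.

### C. Dense Social Graphs

On a sparse graph, a channel fills gradually and passes through a stage of efficient use. On the complete graph, it is overrun as soon as it is reported.

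**Theorem 4.** *Let both graphs be complete, let $M\ge N$, and put $n^*=p^{-1}\ln(1/\gamma)+2$. If $6\gamma n^*\le\mu$ and $N\ge n^*\log_2(1/\gamma)$, then every one-step Nash policy has $X_t\le4\gamma$ for all $t$.*

*Proof.* All users have the same referrals. Let $Z$ be their number. By Lemma 1, $Z$ is at most a sum of independent indicators, one per channel, with mean at most $N\gamma/\mu$. Such a sum reaches a value $z$ of at least six times its mean with probability at most $2^{-z}$ [16]. Hence $\Pr\{Z\ge N/n^*\}\le\gamma$.

Suppose that $Z<N/n^*$. If some user takes no referral, its payoff is at most $p\gamma$. Every referral selected by $j$ users then satisfies $\rho(1-p)^j\le\gamma$, so those users have payoff at most $2p\gamma$. If all users take referrals, the loads differ by at most one. Each load then exceeds $n^*-1$, and each payoff is at most $p(1-p)^{n^*-2}\le p\gamma$.

Payoffs on referrals are true conditional expected throughputs, so referrals contribute at most $3\gamma$ to $X_t$. Other selections contribute at most $\gamma$, because a scheduled channel is idle with probability $\gamma$. ∎

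For example, take one collision domain with $M\ge N$, $p=N^{-1/2}$ and $\gamma=N^{-2/3}$. On an Erdős–Rényi graph with fixed $b>1/\rho$, every one-step Nash policy achieves order $\gamma N^{(1-\theta)/2}$ by Theorems 2 and 3. Adding all the remaining social links reduces this to at most $4\gamma$.

## V. Further Discussions

The experiments in [1] also use a scale-free graph. For heavy enough degree tails, the threshold disappears.

**Corollary 1.** *Let Assumption 1(i) hold. Let links between distinct users be independent with*
$$Q_{uv}=\min\{1,w_uw_v/N\},\qquad w_u=w\,(N/u)^{1/(\tau-1)},$$
*where $w>0$ and $2<\tau\le3$. For every $\rho\in(0,1)$, every $\eta>0$ and all large $N$, with probability at least $1-\varepsilon$,*
$$c\min\{1,\gamma K^{1-\eta}\}\le X^*\le\min\{1,\gamma K/\mu\},$$
*where $c$ also depends on $w$, $\tau$ and $\eta$.*

*Proof.* The upper bound follows from (1). For the lower bound, ignore all links that touch a user $u\le\xi N$. The remaining link probabilities are $O(1/N)$, and their spectral radius tends to $w^2\int_\xi^1x^{-2/(\tau-1)}dx$. This diverges as $\xi\to0$. Choose $\xi$ so that $b\rho\ge2$ and $\theta\le\eta$ for large $N$, and apply Theorem 2. ∎

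The bound (1) is also nearly tight on deterministic graphs whose balls have comparable sizes. These include all vertex-transitive graphs of bounded degree.

**Theorem 5.** *Let $L=1$ and $M\ge N$. Suppose that $|\mathcal B(n,1)|\le D$ and $|\mathcal B(n,k)|\le DV(k)$ for all $n$ and $k$. Then Algorithm 1 achieves $X_t\ge c\bar X/\ln^2(2K)$ for all $t\ge C\ln(2K)$.*

The proof is in the appendix.

Our results are informative when $\gamma$ is small, and the constants are not optimized. Data rates that vary within a constant factor change only the constants in Theorem 2. Theorem 3, in contrast, uses the fact that a user ranks its referrals by congestion alone. We do not prove it for channel-dependent rates, or for the unrestricted stage game in a narrow band.

## VI. Conclusion

For identical Markov channels under Assumption 1, the order of the capacity depends on the social graph only through the spectral radius $b$, with a transition at $b\rho=1$. With scheduled scouting, one-step Nash play attains this order if ties are broken by age or the area is bounded. It can fail to do so on the complete graph. The critical case, constants uniform in $\mu$, and arbitrary tie-breaking under large spatial reuse remain open.

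## Appendix

### A. A Baseline Bound

**Lemma 2.** *If Assumption 1(i) holds and $V(1)\le A/4$, then every referral policy has $X_t\ge\frac14\,16^{-D}\mu^{A+2}\gamma$ for $t\ge2$.*

*Proof.* On average, a user has at most $DN/(LM_0)\le D/p$ interfering users in its own group. So at least $N/4$ users $n$ have at most $2D/p$ of them and also satisfy $|\mathcal B(n,1)|\le A$.

Take such a user, and let $m$ be its scouting channel for slot $t$. Condition on the policy's randomness and on all channel states through slot $t-2$. With probability at least $\mu^{A+1}$, channel $m$ and all channels sensed in $\mathcal B(n,1)$ in slot $t-1$ are busy in that slot. Then $n$ selects $m$, and only members of its group can do the same. The channel becomes idle with probability $\lambda\ge\mu\gamma$. Finally, $(1-p)^{2D/p}\ge16^{-D}$. ∎

### B. A Family of Paths

Appendices B and C use Assumption 1 with $b\rho\ge1+\varepsilon$, so that $1/\rho<b\le D$. For integers $R\ge1$ and $g\ge0$, and for $1\le k\le R$, put
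$$\ell_k=A(R-k+1)^2,\qquad j_k=g+\lfloor(R+k)/2\rfloor\ge k.$$
The number $j_k$ will separate young from old referrals at step $k$.

**Lemma 3.** *There are constants $A,\alpha,\delta_0>0$, independent of $R$ and $g$, with the following property. If $N\ge C$ and $b^R\le\delta_0M_0$, then with probability at least $1-\varepsilon/2$ the social graph contains a family $\mathcal P$ of at least $\alpha Nb^R$ paths $(v_0,\dots,v_R)$. Paths of $\mathcal P$ that start in the same group end at different users. For each path and each $1\le k\le R$, with $H$ the group of $v_0$,*
$$|\mathcal B(v_0,1)|\le A,\tag{3}$$
$$|\mathcal B(H,k)\cap\mathcal N^p_{v_k}|\le\ell_kb^kN/(M_0L),\tag{4}$$
$$|\mathcal B(v_k,R-k)|\le\ell_kb^{R-k},\tag{5}$$
$$\sum_{j=1}^{j_k}\rho^j|\mathcal B(v_k,j)|\le\ell_k(b\rho)^{j_k}.\tag{6}$$

*Proof.* *Step 1: Matrix estimates.* Since $\mathbf 1^{\mathsf T}Q^j\mathbf 1\le Nb^j$ and $Q_{uv}\le D/N$,
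$$(Q^j\mathbf 1)_u\le Db^j\quad(j\ge0),\qquad(Q^j)_{uv}\le D^2b^j/N\quad(j\ge1).\tag{7}$$
Let $\phi\ge0$ be a Perron vector with $\|\phi\|_2^2=N$. Then $\phi_u\le(D/N)\|\phi\|_1\le D$. Hence $W:=\mathbf 1^{\mathsf T}Q^R\mathbf 1\ge Nb^R/D^2$.

Draw a sequence $P=(v_0,\dots,v_R)$ with probability $W^{-1}\prod_iQ_{v_{i-1}v_i}$, independently of the social graph $G$. By (7),
$$\Pr\{v_i=x,\ v_j=y\}\le C/N^2\qquad(i<j).\tag{8}$$
The expected number of paths in $G$ with a given property is $W$ times the probability that $P$ is simple and has that property in $G\cup P$.

*Step 2: Shortcuts.* Call $P$ *clean* if $d_G(H,v_j)>j$ for all $j\ge1$ and $d_G(v_i,v_j)>j-i$ for all $i<j$. Since $|H|\le2N/M_0$, (7) and (8) show that $P$ fails to be clean with probability at most
$$C\sum_{j\le R}\frac{b^j}{M_0}+C\sum_{i<j\le R}\frac{b^{j-i}}N\le C\delta_0.$$

A clean $P$ is simple. Split any path from $H$ to $v_R$ in $G\cup P$ at its visits to the vertices of $P$. An initial piece ending at $v_j$ has length at least $j$, with equality only if it is the single vertex $v_0$. A piece from $v_i$ to $v_j$ has length at least $j-i$, with equality only if it is a forward edge of $P$. So $P$ is the only path of length at most $R$ from $H$ to $v_R$. In particular, in $G\cup P$ we have $d(H,v_i)=i$ and $d(v_i,v_k)=|i-k|$.

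*Step 3: Ball sizes.* Consider the last vertex of $P$ on a shortest path. For clean $P$, this shows that the balls of $G\cup P$ satisfy
$$\mathcal B(v_k,j)\subseteq\bigcup_i\mathcal B_G(v_i,\,j-|i-k|),$$
$$\mathcal B(H,k)\subseteq\mathcal B_G(H,k)\cup\bigcup_{i\le k}\mathcal B_G(v_i,\,k-i),$$
where balls of negative radius are empty. By (7), the first union has expected size at most $Cb^j$.

For the second union, (7) and Assumption 1(i) give, for fixed $P$,
$$E|\mathcal B_G(x,r)\cap\mathcal N^p_{v_k}|\le\mathbf 1\{x\in\mathcal N^p_{v_k}\}+Cb^r/L.$$
By (8), the sum of these indicators over $x\in H$ and $x=v_0,\dots,v_{k-1}$ has expectation at most $C(N/M_0+k)/L$. So the second union contains at most $Cb^kN/(M_0L)$ users of $\mathcal N^p_{v_k}$ in expectation.

Markov's inequality and a union bound over $k$ now show that $P$ is clean but violates one of (3)–(6) with probability at most $C/A$.

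Call a path of $G$ *bad* if it violates one of (3)–(6), or if it is not the only path of length at most $R$ from its starting group to its end. The expected number of bad paths of length $R$ is at most $C(\delta_0+1/A)W$.

*Step 4: Concentration.* The number of oriented paths of length $R$ in $G$ has mean between $(1-C\delta_0)W$ and $W$. To bound its variance, fix one path and consider a second path that shares $i\ge1$ maximal segments with it. Each segment and its position can be specified in at most $(R+1)^3$ ways. Apply (7) to the two end pieces and the $i-1$ connecting pieces of the second path. Since $R=O(\ln N)$, the variance is at most
$$WD^2b^R\sum_{i\ge1}(R+1)^{3i}(D^2/N)^{i-1}\le CW^2\frac{\ln^3N}{N}.$$

Choose $\delta_0$ small and $A$ large. By the inequalities of Chebyshev and Markov, with probability at least $1-\varepsilon/2$ there are at least $W/2$ paths, of which at most $W/4$ are bad. The others form $\mathcal P$, with $\alpha=1/(4D^2)$. ∎

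### C. Delivery Along the Paths

Put $\chi=0$ for Algorithm 1 and for one-step Nash policies that break ties by age. Put $\chi=1$ for other one-step Nash policies.

**Lemma 4.** *There are constants $c_1,C_1,\delta_1>0$, independent of $R$ and $g$, with the following property. Suppose that the family $\mathcal P$ of Lemma 3 exists, that $b^R\le\delta_1K$, and that $\gamma(b\rho)^{R+g}\le\delta_1$. Then each of these policies satisfies, for $t\ge R+2$,*
$$X_t\ge\gamma(b\rho)^R\Big[c_1-C_1\rho^g\big(1+\chi L\rho^{R/4}\big)\Big].$$

*Proof.* Put $s=t-R$ and $n_k=\ell_kb^kN/(M_0L)$. We have $pn_k\le\ell_kb^k/K\le C\delta_1$. So for small $\delta_1$,
$$pn_k\le1/2,\qquad\gamma<\rho/2.\tag{9}$$

*Step 1: Launch.* For $P\in\mathcal P$, let $H$ be its starting group and $m$ the scouting channel of $H$ in slot $s$. Call $P$ *launched* if $m$ is busy in slot $s-1$, is selected by $v_0$ in slot $s$, and is idle throughout $[s,s+R]$. By (3) and the argument of Lemma 2, this has probability at least $c_0\gamma\rho^R$, where $c_0=\mu^{A+2}$.

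Call a launched path *delivered* if $v_k$ selects $m$ in slot $s+k$ for every $k$. Let $E_k(P)$ be the event that

- $m$ is busy in slot $s-1$ and idle throughout $[s,s+k-1]$;
- $v_{k-1}$ selects $m$ in slot $s+k-1$; and
- $v_k$ does not select $m$ in slot $s+k$.

A launched path is delivered unless some $E_k(P)$ occurs.

If $m$ is busy in slot $s-1$, then Lemma 1 shows that its referrals for slot $s+k$ have age at most $k$. It also shows that the users of $m$ in that slot lie in $\mathcal B(H,k)$. By (4),
$$z_{v_k}(m,s+k)\le n_k.\tag{10}$$
On $E_k(P)$, user $v_k$ therefore has a referral worth at least $p\rho/2>p\gamma$, by (9). Under each of our policies it must select a different referral $m'$.

*Step 2: Young competitors.* Let $Y_k(P)$ be the event that, for some $1\le j\le j_k$, a group meeting $\mathcal B(v_k,j)$ has a scouting channel in slot $s+k-j$ that differs from $m$ and is idle throughout $[s+k-j,s+k-1]$. This event does not depend on the policy, and it is independent of channel $m$. By (6),
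$$\Pr\{Y_k(P)\}\le\gamma\rho^{-1}\ell_k(b\rho)^{j_k}.$$
Since $j_k\le R+g-(R-k)/2$, these probabilities sum to at most $C\gamma(b\rho)^{R+g}\le c_0/2$ for small $\delta_1$.

Channel $m$ is idle throughout $[s,s+R]$ with probability $\gamma\rho^R$. Hence the expected number of launched paths for which no $Y_k(P)$ occurs is at least
$$\tfrac12c_0\gamma\rho^R|\mathcal P|\ge\tfrac12\alpha c_0N\gamma(b\rho)^R.\tag{11}$$

*Step 3: Old competitors.* On $E_k(P)\setminus Y_k(P)$, Lemma 1 shows that $m'$ has age greater than $j_k\ge k$. This is impossible under Algorithm 1. At an equilibrium, $m'$ is no more crowded for $v_k$ than $m$ is, and it is strictly less crowded if ties are broken by age. By (10),
$$z_{v_k}(m',s+k)+1\le n_k+\chi.$$

Let $O_k$ be the set of users $n$ that select, in slot $s+k$, a referral of age greater than $j_k$ with $z_n+1\le n_k+\chi$. One channel contributes at most $n_k+\chi$ such users from each clique. By Lemma 1, the expected number of channels with a referral this old is at most
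$$M_0\sum_{j>j_k}\gamma\rho^{j-1}=M_0\gamma\rho^{j_k}/\mu.$$
Therefore
$$E|O_k|\le(\ell_kb^k+\chi L)\,N\gamma\rho^{j_k}/\mu.\tag{12}$$

Fix a user $n$, and consider the paths with $v_k=n$ for which $E_k(P)\setminus Y_k(P)$ occurs. They all start in the same group, since otherwise the channel of one would cause the event $Y_k$ of another, with $j=k$. So they have different ends, and by (5) there are at most $\ell_kb^{R-k}$ of them. Thus $E_k(P)\setminus Y_k(P)$ occurs for at most $|O_k|\,\ell_kb^{R-k}$ paths.

These events are determined by the policy's randomness and the channel states through slot $s+k-1$. Given this information, the channel of each such path stays idle through slot $s+R$ with probability $\rho^{R-k+1}$. By (12), the expected number of launched paths lost in this way is at most
$$\frac{N\gamma(b\rho)^R}{\mu}\sum_{k=1}^R\ell_k\big(\ell_k+\chi Lb^{-k}\big)\rho^{j_k-k}.$$
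Here $j_k-k=g+\lfloor(R-k)/2\rfloor$. Also $b^{-k}\rho^{(R-k)/2}\le\rho^{R/4}\rho^{(R-k)/4}$, because $b^{-1}<\rho$. The expected loss is therefore at most
$$CN\gamma(b\rho)^R\rho^g\big(1+\chi L\rho^{R/4}\big).\tag{13}$$

*Step 4: Throughput.* Two delivered paths with the same end carry the same channel. They then start in the same group, so they coincide. By (9) and (10), each end receives throughput at least $p/2$ in slot $t$. Subtracting (13) from (11) and dividing by $2N$ proves the lemma. ∎

### D. Proof of Theorems 2 and 3

Counting walks gives $EV(k)\le\sum_{j\le k}b^j$. If $b\rho<1$, the sum in (1) has expectation at most $1/(\mu\varepsilon)$. If $b\rho>1$, its expectation is at most
$$\sum_k\rho^k\min\{Cb^k,K\}\le CK^{1-\theta}.$$
By Markov's inequality, with probability at least $1-\varepsilon/2$ we have both $\bar X\le C\gamma\Lambda$ and $V(1)\le C$.

It remains to show that $X_t\ge c\gamma\Lambda$ for the policies in the two theorems. If $b\rho<1$, then $\Lambda=1$ and Lemma 2 suffices.

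Suppose that $b\rho>1$, and let $\delta=\min\{\delta_0,\delta_1,1\}$. Choose a constant integer $g\ge0$ such that
$$C_1\Big(\rho^g+D(D/\delta)^{1/4}\rho^{3g/4}\Big)\le c_1/2.$$
Let $R_0$ be the largest integer with $(b\rho)^{R_0}\le\delta\Lambda$, and put $R=R_0-g$. Then $(b\rho)^{R_0}>\delta\Lambda/D$. If $R<1$, then $\Lambda\le C$ and Lemma 2 again suffices.

Let $R\ge1$. Since $b\rho=b^{1-\theta}$, we have $b^{R_0}\le\delta K\le\delta M_0$ and $\gamma(b\rho)^{R_0}\le\delta$. So Lemmas 3 and 4 apply, outside a further event of probability $\varepsilon/2$. Moreover,
$$\rho^{-R_0}=b^{\theta R_0}\ge(\delta\Lambda/D)^\theta.$$
When $L\le D\Lambda^{\theta/4}$, this gives
$$\rho^gL\rho^{R/4}=\rho^{3g/4}L\rho^{R_0/4}\le D(D/\delta)^{1/4}\rho^{3g/4}.$$
In every case covered by the theorems, Lemma 4 now yields
$$X_t\ge\tfrac12c_1\gamma(b\rho)^R\ge c\gamma\Lambda\qquad(t\ge R+2).$$
Finally, $R\le\log_bK$. ∎

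### E. Proof of Theorem 5

Put $h=\lceil\ln(2K)/\mu\rceil$ and $y_k=\gamma\rho^kV(k)$. Let $I$ consist of $0$ and all $k\le h$ with $DV(k)\le K/2$. Since $V(k+1)\le DV(k)$ and $K\rho^h\le1$, (1) gives
$$\bar X\le Ch\max_{k\in I}y_k.$$
Let $c_0=\mu^{D+2}$ and $\delta=c_0\rho/(2D^2)$. Let $R$ be the first index in $I$ with $y_R\ge\delta/h^2$, or a maximizer of $y_k$ on $I$ if there is none. Then $y_R\ge c\bar X/h^2$. If $R=0$, apply Lemma 2.

Otherwise $y_j\le D\delta/h^2$ for all $j\le R$. For each of the $NV(R)$ ordered pairs of users within distance $R$, choose a walk of $R$ steps between them, allowing pauses. Define launched and delivered walks and the events $Y_k$ as in Lemma 4, but with $j_k=k$.

Each walk is launched with probability at least $c_0\gamma\rho^R$. Under Algorithm 1, a launched walk is delivered unless some $Y_k$ occurs, and
$$\sum_k\Pr\{Y_k\}\le\frac D\rho\sum_{k=1}^R\sum_{j=1}^ky_j\le\frac{c_0}2.$$
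As in (11), the expected number of delivered walks is at least $c_0Ny_R/2$. Groups are single users, so delivered walks have different ends. Each end shares its channel with at most $DV(R)\le1/(2p)$ users. Hence $X_t\ge c_0y_R/4$ for $t\ge R+2$. ∎

## References

[1] X. Chen, X. Gong, L. Yang, and J. Zhang, "Amazon in the white space: Social recommendation aided distributed spectrum access," arXiv:1606.06257, 2016.

[2] H. Li, "Customer reviews in spectrum: Recommendation system in cognitive radio networks," in *Proc. IEEE DySPAN*, 2010.

[3] X. Chen, J. Huang, and H. Li, "Adaptive channel recommendation for opportunistic spectrum access," *IEEE Trans. Mobile Comput.*, 2013.

[4] H. Li, J. B. Song, C.-F. Chen, L. Lai, and R. C. Qiu, "Behavior propagation in cognitive radio networks: A social network approach," *IEEE Trans. Wireless Commun.*, 2014.

[5] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, 2009.

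[6] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, 2010.

[7] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, 2002.

[8] "Distributed learning in Markovian restless bandits over interference graphs for stable spectrum sharing," arXiv:2512.17161, 2025.

[9] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[10] R. Lyons, "Random walks and percolation on trees," *Ann. Probab.*, 1990.

[11] M. O. Jackson, S. Malladi, and D. McAdams, "Learning through the grapevine: The impact of noise and the breadth and depth of social networks," arXiv:1812.03354, 2018.

[12] M. O. Jackson and A. Wolinsky, "A strategic model of social and economic networks," *J. Econ. Theory*, 1996.

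[13] B. Bollobás, S. Janson, and O. Riordan, "The phase transition in inhomogeneous random graphs," *Random Struct. Algorithms*, 2007.

[14] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, 2019.

[15] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," *Oper. Res.*, 2018.

[16] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge University Press, 2005, Theorem 4.4.
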